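# Local Channel State Information Costs Θ(log log SNR) in the Worst Case on Two-User Fading Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-user real fast-fading Gaussian Broadcast Channel with Channel Output Feedback (COF), and its layered erasure model, when each receiver knows only its own fading. If both receivers are told both fading states, the physically degraded outer bound is tight to within a constant. We show that this fails without that side information. Over all fading laws with mean signal-to-noise ratios at most SNR, the largest loss is Θ(log log SNR) bits per channel use.

The loss appears in the sum capacity whenever the power gains are $\mathrm{SNR}^{\alpha_1}$ and $\mathrm{SNR}^{\alpha_2}$, where the exponents are independent, have smooth laws, are strictly ordered in the hazard-rate sense, and satisfy a nondegeneracy condition. Gaussian exponents with equal variances and unequal means are an example. For these channels a constant gap does hold at every other boundary point of the degrees-of-freedom region. The proof rests on a new outer bound, valid for all codes, which shows that one receiver must learn where the other receiver's reception ended. The order of the loss for identically distributed users remains open.

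## I. Introduction

On a fading Broadcast Channel (BC), each receiver overhears signals intended for the other. With COF the transmitter learns what was overheard, and it can then serve both users with a single retransmission. To use such a retransmission, a receiver needs some knowledge of the other receiver's channel. Capacity results usually supply this knowledge for free by assuming *full* Channel State Information (CSI) at all receivers.

A receiver, however, measures only its own fading. We call this *local* CSI. It is the assumption under which Tse and Yates [1] introduced the Layered Packet Erasure BC (LPE-BC) and approximated the capacity of the fading Gaussian BC without feedback to within a constant.

Li, Tuninetti, Devroye and Seferoglu [2] added feedback and full CSI to the LPE-BC. They named a constant-gap result for the fading Gaussian BC with COF as the ultimate goal. This paper asks whether their outer bound can give such a result for the original channel of [1], and shows that it cannot.

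### A. Past Work

**Erasure channels.** The single-layer feedback capacity is known for two users [3], and for three users and some symmetric cases [4], [5]. Wang and Han [6] solved the two-receiver erasure BC with multiple inputs. For the LPE-BC, [2] gives an outer bound from physically degraded channels, following [7], [8], and an inner bound from inter-layer network coding. In these works the erasure pattern is public, or its cost is negligible for long packets.

**Gaussian channels.** Gastpar et al. [9] found the high-SNR feedback sum capacity for two users without fading. Vahid et al. [10] obtained a constant gap for the multi-antenna Rayleigh BC with delayed CSI at the transmitter. Achievable rates for the scalar fading BC with COF appear in [11].

**Overhead.** The cost of distributing CSI has been computed for particular schemes [12]. Gallager [13] proved lower bounds on protocol information in a different setting. We know of no earlier converse showing that local receiver CSI causes an unbounded loss on the scalar fading BC with feedback.

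### B. Contributions

1. **We prove a new outer bound for local CSI.** Under conditions (C1)–(C3) below, the two degraded bounds cannot both be nearly tight (Theorem 1).

2. **We give an inner bound for local CSI and every fading law.** It trades the precision of the forwarded states against redundant retransmissions (Theorem 2).

3. **We determine the order of the loss.** Under (C1)–(C3), the loss in sum capacity is Θ(log log SNR), and the gap is bounded away from the sum-rate point (Theorem 3). No fading law has a loss of larger order (Corollary 1).

The full-CSI approximation is used only as a benchmark. In view of [6], we claim no novelty for it.

### C. Paper Organization

Section II defines the models. Section III presents the outer and inner bounds, and Section IV compares them. Section V gives examples and Section VI concludes. The longer proofs are in the Appendices.

## II. System Model and Definitions

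### A. Notation

- Logarithms are in base 2, and $[x]^+=\max\{x,0\}$.
- Scalar operations act on rate pairs coordinate by coordinate.
- $\mathbf S_k$ is the state sequence of user $k$, and $\mathbf S=(\mathbf S_1,\mathbf S_2)$.
- $C$ and $\kappa$ are positive constants that depend only on the law of the exponents $(\alpha_1,\alpha_2)$. They may change from line to line.

### B. Channel Models

The fading Gaussian BC is
$$Y_{k,t}=\sqrt{S_{k,t}}\,X_t+Z_{k,t},\qquad k=1,2,\quad t=1,\dots,n.$$
The states $S_t=(S_{1,t},S_{2,t})$ are i.i.d. over time, with $\mathbb E\log(1+S_k)<\infty$. The noises are independent standard normal variables, and the average input power is at most one.

The input $X_t$ depends on independent uniform messages $W_1,W_2$ and on all past outputs and states. Receiver $k$ decodes $W_k$ from $(Y_k^n,\mathbf S_k)$ under local CSI, and from $(Y_k^n,\mathbf S)$ under full CSI. The capacity regions, for vanishing error probability, are $\mathcal C_{\rm loc}\subseteq\mathcal C_{\rm full}$.

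The associated LPE-BC has levels
$$N_k=\big[\lfloor\tfrac12\log S_k\rfloor\big]^+,\qquad M=\max(N_1,N_2).$$
Its input is a bit string $B_t=(B_{t,1},B_{t,2},\dots)$. Receiver $k$ sees $N_{k,t}$ and the first $N_{k,t}$ bits, and under full CSI also the other level. The transmitter learns both levels after the slot. All results are stated for the Gaussian channel and hold for the LPE-BC too.

For a length $L=L(S)$, let $B[L]$ be the sequence whose $t$-th entry is the first $L(S_t)$ bits of $B_t$.

**Lemma 1.**

(a) If $R$ is achievable on the LPE-BC, then $[R-4]^+$ is in the Gaussian capacity region with the same CSI.

(b) Suppose $R$ is achievable on either channel. For all large $n$ there are a variable $\Omega$, independent of the messages and states, and inputs $B_t=B_t(W_1,W_2,\Omega,S^{t-1})$ such that $H(W_k)\ge nR_k$ and
$$H(W_k\mid B[N_k],\mathbf S_k,\Omega)\le5n,\qquad k=1,2.\tag{1}$$
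For a receiver with full CSI, replace $\mathbf S_k$ by $\mathbf S$.

The proof is in Appendix A.

### C. The Degraded Bound

Put $a_q=\Pr[N_1\ge q]$, $b_q=\Pr[N_2\ge q]$ and $c_q=\Pr[M\ge q]$ for $q\ge1$. Define the following subsets of $\mathbb R^2$:
$$\mathcal O_1=\Big\{R:\ R_1\le\sum_qa_q(1-x_q),\ R_2\le\sum_qc_qx_q\ \text{ for some }x_q\in[0,1]\Big\},$$
$$\mathcal O_2=\Big\{R:\ R_1\le\sum_qc_qy_q,\ R_2\le\sum_qb_q(1-y_q)\ \text{ for some }y_q\in[0,1]\Big\}.$$
Their intersection is the two-user outer bound of [2, Theorem 1].

### D. High-SNR Scaling

Let $S_k=\mathrm{SNR}^{\alpha_k}$, where $(\alpha_1,\alpha_2)$ has a fixed law with $\mathbb E[\alpha_k]^+<\infty$. Let $Q=\frac12\log\mathrm{SNR}\ge1$. For $u>0$, write $a(u),b(u),c(u)$ for the probabilities that $\alpha_1$, $\alpha_2$ and $\max(\alpha_1,\alpha_2)$ are at least $u$. Thus $a_q=a(q/Q)$, and likewise for $b_q$ and $c_q$.

Define $\mathcal D_k$ like $\mathcal O_k$, with integrals over $(0,\infty)$ in place of sums. Let $\mathcal D=\mathcal D_1\cap\mathcal D_2\cap\mathbb R_+^2$. The support functions of the closed convex sets $\mathcal O_k$ and $\mathcal D_k$ are sums and integrals of nonincreasing functions such as $\max(\omega_1a,\omega_2c)$. Comparing them gives
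$$Q\mathcal D_k-1\subseteq\mathcal O_k\subseteq Q\mathcal D_k.\tag{2}$$

The new outer bound uses three conditions.

- **(C1)** The exponents are independent. For some $\bar u\in(0,\infty]$, the functions $a$ and $b$ have continuous negative derivatives on $(0,\bar u)$ and tend to zero at $\bar u$.
- **(C2)** On $(0,\bar u)$, the ratio $b/a$ is greater than one and nondecreasing. Thus user 2 is stronger in the hazard-rate sense.
- **(C3)** The ratio $b/c$ is not constant on any subset of $(0,\bar u)$ of positive measure.

**Lemma 2.** Assume (C1)–(C3). There are $u_0\in(0,\bar u)$, $\omega^*\in[0,1)$ and $d^*\in\mathcal D$ such that $\theta:=c(u_0)/a(u_0)>1$ and the following hold.

(a) The point $d^*$ satisfies
$$\theta d_1^*+d_2^*=\int\max(\theta a,c),\qquad \omega^*d_1^*+d_2^*=\int\max(\omega^*c,b).$$
In particular, it maximizes $d_1+d_2$ over $\mathcal D$.

(b) On $(0,\bar u)$, the function $c-\theta a$ has the sign of $u-u_0$, and
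$$|c(u)-\theta a(u)|\ge\kappa\,c(u)\min(1,|u-u_0|).$$

(c) There is an interval $[u_1,u_4]\subset(u_0,\bar u)$ of positive length on which $b-\omega^*c\ge\eta$ for some $\eta>0$.

(d) Let $d$ be a Pareto-optimal point of $\mathcal D$, and let $\xi=\|d-d^*\|_\infty$.

- If $d_1\le d_1^*$, then $(d_1+\kappa\xi,d_2)\in\mathcal D_1$, and $\omega d_1+d_2=\int\max(\omega c,b)$ for some $\omega\in[0,\omega^*]$.
- If $d_1\ge d_1^*$, then $(d_1,d_2+\kappa\xi)\in\mathcal D_2$.

The proof is in Appendix B.

## III. Capacity Region

### A. Outer Bounds

**Lemma 3.** For every fading law, $R\in\mathcal C_{\rm full}$ implies $R-5\in\mathcal O_1\cap\mathcal O_2$.

Local CSI couples the two bounds.

**Theorem 1 (New outer bound).** Assume (C1)–(C3). For $Q\ge1$, $\omega\in[0,\omega^*]$ and $R\in\mathcal C_{\rm loc}$, define
$$\delta_1=Q\int\max(\theta a,c)-\theta R_1-R_2,\qquad \delta_2=Q\int\max(\omega c,b)-\omega R_1-R_2.$$
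Then $\delta_1\ge-C$ and
$$\delta_2\ \ge\ \kappa\left[\log\frac{Q}{1+[\delta_1]^+}\right]^+-C.\tag{3}$$
This remains true if receiver 1 is given full CSI.

Both statements are proved in Appendix C.

*Intuition:* Near the sum-rate point, the layers in Lemma 2(c) carry data for user 2. Whatever receiver 1 overhears there must reach receiver 2 in a form that receiver 1 can cancel. If receiver 2 does not learn where the overheard prefix ends, the same retransmission must also work for longer prefixes. It then carries bits that receiver 1 did not hear, and these cannot all be cancelled.

### B. Inner Bound

For positive integers $m_1,m_2$, round the levels up to $\hat N_k=m_k\lceil N_k/m_k\rceil$. The maximum-entropy property of the geometric law gives
$$H(\hat N_k)\le\log\big(e(2+\mathbb EN_k/m_k)\big).\tag{4}$$

**Theorem 2 (Achievable region).** Take any fading law, and put
$$\Delta_1=m_1+H(\hat N_2),\qquad\Delta_2=m_2+H(\hat N_1).$$
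Suppose $R\ge0$, $(R_1+\Delta_1,R_2)\in\mathcal O_1$ and $(R_1,R_2+\Delta_2)\in\mathcal O_2$. Then $[R-4]^+\in\mathcal C_{\rm loc}$. The same holds for $\mathcal C_{\rm full}$ with $\Delta_1=\Delta_2=1$.

By Lemma 1(a), it suffices to approach $R$ on the LPE-BC. The protocol uses block-Markov updates as in [14] and joint source-channel decoding as in [15].

*Description of the protocol.* Keep only finitely many layers, at an arbitrarily small loss in rate. Minimizing $\sum a_qx_q$ for fixed $\sum c_qx_q$ is a linear program with an optimum that has at most one fractional coordinate. Round that coordinate up, and do the same for $y$. Write $a(\mathcal X)=\sum_{q\in\mathcal X}a_q$, and similarly for $b$ and $c$. We obtain sets of layers $\mathcal X,\mathcal Y$ with
$$\begin{aligned}c(\mathcal Y)&\ge R_1,&\qquad a(\mathcal X^c)&\ge R_1+\Delta_1-1,\\ c(\mathcal X)&\ge R_2,&\qquad b(\mathcal Y^c)&\ge R_2+\Delta_2-1.\end{aligned}\tag{5}$$
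The two sets may overlap. Let $\mathcal Z$ contain the remaining layers.

Each block of $n$ slots uses fresh codebooks of independent uniform bits:

- $V_1(w_1)$ on the layers $\mathcal Y$;
- $V_2(w_2)$ on the layers $\mathcal X$;
- $V_0(U)$ on the layers $\mathcal Z$, with one codeword for every possible update $U$ from the previous block.

The transmitter sends the modulo-two sum of the three codewords. The update of a block consists of $\hat N_1^n$, $\hat N_2^n$, the bits of $V_2$ on layers up to $\hat N_1$, and the bits of $V_1$ on layers up to $\hat N_2$. The first block carries no update, and one extra block carries the last update.

*Analysis of the protocol.* Consider receiver 1, and condition on typical states. A candidate consists of a message $w$, a typical sequence for $\hat N_2^n$, and values for $V_2$ on the layers in $(N_1,\hat N_1]$. There are at most $2^{n(R_1+\Delta_1-1+o(1))}$ candidates.

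Subtracting $V_1(w)$ from the received bits gives values for $V_2$ up to layer $N_1$. Hence each candidate determines an update $\tilde U$. The receiver accepts a candidate if

1. $V_1(w)$ matches its output on $\mathcal Y\setminus\mathcal X$, and
2. $V_0(\tilde U)$ matches its output on $\mathcal Z$ in the next block.

The true candidate is accepted. A candidate with a wrong $w$ passes both tests with $\tilde U\ne U$ with probability at most
$$2^{-n(a(\mathcal Y\setminus\mathcal X)+a(\mathcal Z)-o(1))}=2^{-n(a(\mathcal X^c)-o(1))}.$$
If a wrong $w$ is accepted with $\tilde U=U$, then $V_1(w)$ agrees with the true codeword on all layers of $\mathcal Y$ up to $\max(N_1,\hat N_2)$. For each $w$ this has probability at most $2^{-n(c(\mathcal Y)-o(1))}$.

By (5), both union bounds vanish at all smaller rates. Receiver 2 is symmetric. With full CSI, take $m_1=m_2=1$; the other user's levels then need no enumeration. ∎

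By (2), Lemma 3 and Theorem 2, $\mathcal C_{\rm full}$ is within 6 bits per user of $Q\mathcal D$. Here and below, a pair with one coordinate reduced to zero is handled by a single-user code.

## IV. The Cost of Local CSI

For $d\in\mathcal D$, define the gap
$$g(d,Q)=\inf\{g\ge0:\ [Qd-g]^+\in\mathcal C_{\rm loc}\}.$$

**Theorem 3.** Assume (C1)–(C3), and let $Q\ge1$.

(a) The sum capacities satisfy $|C^\Sigma_{\rm full}-Q(d_1^*+d_2^*)|\le12$ and
$$\kappa\log Q-C\ \le\ C^\Sigma_{\rm full}-C^\Sigma_{\rm loc}\ \le\ 2\log Q+C.$$

(b) Let $d$ be a Pareto-optimal point of $\mathcal D$, and put
$$\Lambda=\log\Big(2+\min\big\{Q,\ \|d-d^*\|_\infty^{-1}\big\}\Big).$$
Then $g(d,Q)\le\Lambda+C$. If $d_1\le d_1^*$, then also $g(d,Q)\ge\kappa\Lambda-C$.

*Proof.* **Upper bounds.** Suppose $d\in\mathcal D$ and $(d_1+s,d_2)\in\mathcal D_1$ with $s\ge0$. By (2) and Theorem 2,
$$g(d,Q)\le5+\max(\Delta_1-Qs,\ \Delta_2).$$
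Choose $m_1=1+\lfloor Qs/2\rfloor$ and $m_2=1$. Then (4) gives
$$\Delta_2\le\log(2+\min\{Q,1/s\})+C,\qquad \Delta_1-Qs\le\log Q-Qs/2+C.$$
Since $\log z\le z/2+1$, the bound on $\Delta_2$ also applies to $\Delta_1-Qs$. The same argument works with the users exchanged. Lemma 2(d) now gives the upper bound in (b). Taking $d=d^*$ gives the upper bound in (a).

**Lower bound in (a).** Take $\omega=\omega^*$, and choose $\zeta\in(0,1)$ with $\zeta\theta+(1-\zeta)\omega^*=1$. For $R\in\mathcal C_{\rm loc}$,
$$Q(d_1^*+d_2^*)-R_1-R_2=\zeta\delta_1+(1-\zeta)\delta_2.$$
Both $\delta_k$ are at least $-C$. Either $\delta_1\ge\sqrt Q$, or (3) gives $\delta_2\ge\kappa\log Q-C$. Each case proves the claim.

**Lower bound in (b).** Write $g=g(d,Q)$ and $\xi=\|d-d^*\|_\infty$. We may assume $g\le\log Q$. Apply Theorem 1 to $[Qd-g]^+$, with $\omega$ from Lemma 2(d). Then $\delta_2\le2g$ and $\delta_1\le(\theta+1)(Q\xi+g)$. Hence
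$$\frac{Q}{1+[\delta_1]^+}\ge\kappa\min\{\sqrt Q,1/\xi\},$$
and (3) gives $g\ge\kappa\Lambda-C$. ∎

**Corollary 1.** Let $g^*(\mathrm{SNR})$ be the least $g$ such that $[R-g]^+\in\mathcal C_{\rm loc}$ for every $R\in\mathcal C_{\rm full}$ and every fading law with $\mathbb ES_1,\mathbb ES_2\le\mathrm{SNR}$. Then
$$g^*(\mathrm{SNR})=\Theta(\log\log\mathrm{SNR})\qquad\text{as }\mathrm{SNR}\to\infty.$$

*Proof.* Jensen's inequality gives $\mathbb EN_k\le\frac12\log(1+\mathrm{SNR})$. Lemma 3 and Theorem 2 with $m_1=m_2=1$ then give
$$g^*\le\log\big(2+\tfrac12\log(1+\mathrm{SNR})\big)+12.$$
For the lower bound, apply Theorem 3(a) to Example 1 below. ∎

The Gaussian physically degraded bound [8] is the same under local and full CSI, because its input and auxiliary variable are independent of the state. It therefore contains $\mathcal C_{\rm full}$. By Corollary 1, it is not within any universal constant of $\mathcal C_{\rm loc}$.

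## V. Numerical Evaluations

### A. Example 1 (bounded exponents)

Let the exponents be independent, with $a(u)=(1-u)^2$ and $b(u)=1-u$ on $[0,1]$. Then $b/a=1/(1-u)$ and $c/b=1+u(1-u)$, so (C1)–(C3) hold.

Intersecting the two boundaries gives $u_0\approx0.245$ and $d^*\approx(0.190,0.347)$. Thus, with $d_1^*+d_2^*\approx0.537$,
$$C^\Sigma_{\rm loc}=(d_1^*+d_2^*)\,Q-\Theta(\log Q).$$
Without feedback this channel is stochastically degraded, and its sum capacity is $Q/2+O(1)$.

### B. Example 2 (log-normal fading)

Let $\alpha_k\sim\mathcal N(\mu_k,\sigma^2)$ be independent, with $\mu_2>\mu_1$. Log-concavity of the normal tail gives (C2). The function $c/b-1=a(1-b)/b$ is analytic and positive, and it tends to zero, which gives (C3). Theorem 3 therefore applies.

In this example the spread of the fading in dB grows with the SNR. If instead $H(N_1)$ and $H(N_2)$ stay bounded, as for Rayleigh fading, Lemma 3 and Theorem 2 give a constant gap on the whole region.

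## VI. Conclusions

With local CSI, the degraded bound approximates the feedback capacity of the two-user fading Gaussian BC to within O(log log SNR), and this order cannot be improved. A constant-gap characterization for all fading laws must therefore include a term for what one receiver learns about the other's state.

We have not determined the coefficient of $\log\log\mathrm{SNR}$. We also have no lower bound for identically distributed users, for whom the interval in Lemma 2(c) need not exist.

## Appendix A: Proof of Lemma 1

### A. Aim

We show that each channel imitates the other up to a correction of bounded entropy. This follows the deterministic comparison of [16], with exact noise simulation by dithering [17]. We use the bound $H(J)\le\frac12\log(2\pi e(\mathrm{Var}\,J+1/12))$ for integer-valued $J$.

### B. Part (a)

Send $X_t=\sum_qB_{t,q}2^{-q}\in[0,1]$. When $N_k\ge1$, let $J$ be the integer formed by the first $N_k$ bits. Since $2^{N_k}\le\sqrt{S_k}$, the integer $\lfloor2^{N_k}Y_k/\sqrt{S_k}\rfloor-J$ has magnitude at most $1+|Z_k|$. Its second moment is at most 4, so its entropy is below 4.

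Given these corrections, receiver $k$ can run the LPE-BC decoder. Its observations therefore have mutual information at least $n(R_k-4-o(1))$ with $W_k$. Repeat the length-$n$ code and apply independent random outer codes to the two message sequences. This achieves $[R-4]^+$.

### C. Part (b)

For the LPE-BC, (1) is Fano's inequality. For a Gaussian code, let $\Omega$ contain independent variables $\Xi\sim2\chi_3$ and $\Psi\sim\mathrm{Unif}[0,1)$ for each user and slot. Define
$$I=\big\lfloor\sqrt{S_k}X/\Xi+\Psi\big\rfloor,\qquad Y_k=\Xi\,(I-\Psi+1/2).$$
Given the past, the state and the input, $Y_k-\sqrt{S_k}X$ is the product of independent $\chi_3$ and $\mathrm{Unif}[-1,1]$ variables. It is therefore standard normal. The transmitter can thus run the Gaussian code from $\Omega$ and the past states.

Let $B_t$ be the binary expansion of the fractional part of $X_t$. By the power constraint, the average entropy of $\lfloor X_t\rfloor$ is at most $\frac12\log(2\pi e(9/4+1/12))<2.7$.

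Given $\lfloor X_t\rfloor$ and the first $N_k$ bits, $\sqrt{S_k}X_t$ lies in an interval of length at most 2. Hence $I$ has at most $2+2/\Xi$ possible values. Since $\mathbb E[2/\Xi]=\sqrt{2/\pi}<1$, specifying $I$ costs at most $\log3$ further bits on average. The total is below $4.3$ bits per slot, and Fano's inequality gives (1). ∎

## Appendix B: Proof of Lemma 2

By independence, $\varphi:=c/a=1+(b/a)(1-a)$. By (C2),
$$\varphi(u')-\varphi(u)\ge a(u)-a(u')>0\qquad\text{for }0<u<u'<\bar u.$$
Since $a'<0$, part (b) holds for any $u_0\in(0,\bar u)$. Moreover, the points $d(u)=(\int_0^ua,\int_u^\infty c)$ trace the Pareto boundary of $\mathcal D_1$, with normal $(\varphi(u),1)$.

Put $\bar c=\int c$. The boundary of $\mathcal D_2$ is the graph of
$$\psi(v)=\max\Big\{\int b(1-y):\int cy=v,\ 0\le y\le1\Big\},\qquad0\le v\le\bar c.$$
This function is continuous, concave and nonincreasing.

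At $u=0$ we have $d_2(0)=\bar c>\psi(0)$. Let $u_s$ satisfy $d_1(u_s)=d_2(u_s)$. The choice $y=1_{(u_s,\infty)}$ gives
$$\psi(d_1(u_s))\ge\int_0^{u_s}b>d_2(u_s).$$
So some $u_0\in(0,u_s)$ has $d_2(u_0)=\psi(d_1(u_0))$. Set $d^*=d(u_0)$, so that $0<d_1^*<d_2^*$. Let $-\omega^*$ be a supergradient of $\psi$ at $d_1^*$. This gives the two identities in (a).

A maximizer $y$ for $\psi(d_1^*)$ equals one almost everywhere on $\{b<\omega^*c\}$. If $b\le\omega^*c$ throughout $(u_0,\bar u)$, then (C3) would give $d_1^*=\int cy\ge d_2^*$, a contradiction. Continuity now gives (c), and $\omega^*<1$ because $b\le c$.

For (d), note that $(0,\bar c)\in\mathcal D_1$, $(\bar c,0)\in\mathcal D_2$ and $d_1^*+d_2^*\le\bar c$. By convexity,
$$d^*+(-s,s)\in\mathcal D_1\quad(0\le s\le d_1^*),\qquad d^*+(s,-s)\in\mathcal D_2\quad(0\le s\le d_2^*).$$
Consider the following two arcs.

- A point on the graph of $\psi$ with $d_1=d_1^*-\xi$ has $d_2^*\le d_2\le d_2^*+\omega^*\xi$. Hence $(d_1+(1-\omega^*)\xi,d_2)\in\mathcal D_1$. Concavity supplies the required $\omega\le\omega^*$.
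- A point $d(u)$ with $d_2=d_2^*-\xi$ has $d_1^*\le d_1\le d_1^*+\xi/\theta$. Hence $(d_1,d_2+(1-1/\theta)\xi)\in\mathcal D_2$.

Both arcs lie in $\mathcal D$, so they form its Pareto boundary. ∎

## Appendix C: Proofs of Lemma 3 and Theorem 1

### A. Aim

We first derive the degraded bounds while keeping their remainder terms. We then study the $m$ bits just beyond the prefix heard by receiver 1. If receiver 2 learns little about $N_1$, these bits are nearly determined by the part of its output that is compatible with receiver 1's knowledge. A second argument shows that they cannot be.

Fix a scheme from Lemma 1(b). All entropies and conditional laws below are also conditioned on $\Omega$.

### B. The Degraded Bounds and Their Remainders

For $W\in\{W_1,W_2\}$ and a length $L=L(S)$, define
$$h_q(W,L)=\frac1n\sum_tH\big(B_{t,q}\mid B_t^{q-1},W,B[L]^{t-1},S^{t-1}\big)\in[0,1].$$
This quantity does not increase when $L$ increases pointwise. Present and future states are independent of $B_t$ and the past, so the chain rule gives
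$$H(B[L]\mid W,\mathbf S)=n\sum_q\Pr[L\ge q]\,h_q(W,L).\tag{6}$$

Put $x_q=h_q(W_1,N_1)$, $z_q=h_q(W_1,M)\le x_q$ and $\tilde y_q=h_q(W_2,N_2)$. By (1),
$$nR_1\le I(W_1;B[N_1]\mid\mathbf S)+5n,\qquad nR_2\le H(B[M]\mid W_1,\mathbf S)+5n.$$
Apply (6) to these inequalities and to their counterparts with the users exchanged:
$$R_1-5\le\sum a_q(1-x_q),\qquad R_2-5\le\sum c_qz_q,\tag{7}$$
$$R_2-5\le\sum b_q(1-\tilde y_q),\qquad R_1-5\le\sum c_q\tilde y_q.\tag{8}$$
This proves Lemma 3.

Now assume (C1)–(C3). Put $q_0=\lfloor Qu_0\rfloor$. Let $v_q=x_q$ for $q\le q_0$, and $v_q=1-z_q$ for $q>q_0$. From (7) and $z_q\le x_q$,
$$\sum_q|c_q-\theta a_q|\,v_q\le\delta_1+5(\theta+1).$$
In particular $\delta_1\ge-C$. Likewise, (8) gives $\delta_2\ge-10$.

Write $\Gamma=1+[\delta_1]^+$. It remains to prove (3) when $Q/\Gamma$ exceeds a large constant. Treat the layers with $|q-Qu_0|\le\sqrt{Q\Gamma}$ separately, and apply Lemma 2(b) to the others. This gives
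$$\varepsilon:=\sum_qc_qv_q\le C\sqrt{Q\Gamma}.\tag{9}$$

Next we use local CSI at receiver 2. Define $y_q\ge\tilde y_q$ like $\tilde y_q$, with $S_2^{t-1}$ in place of $S^{t-1}$. Identity (6) holds in this form too. Therefore $R_2-5\le\sum b_q(1-y_q)$, and
$$J:=\sum_qb_q(y_q-\tilde y_q)=\frac1nI(\mathbf S_1;W_2,B[N_2]\mid\mathbf S_2).\tag{10}$$
Combining this with the second inequality in (8),
$$\delta_2+10\ge J+\sum_q\big[\max(\omega c_q,b_q)-b_q(1-\tilde y_q)-\omega c_q\tilde y_q\big].$$

Split $[u_1,u_4]$ into equal thirds at $u_2,u_3$, and put $q_i=\lfloor Qu_i\rfloor$. Every bracket above is nonnegative. For $q_1<q\le q_4$, the bracket is at least $\eta\tilde y_q$, and $b_q\ge\eta$. With $\bar y=\sum_{q_1<q\le q_4}y_q$, we conclude that
$$\lambda:=J+\bar y\le(1+1/\eta)(\delta_2+10).\tag{11}$$
It therefore suffices to bound $\lambda$ from below.

### C. Splitting the Output of Receiver 2

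Let $\bar N=\max\{N_1,\min(N_2,q_0)\}$. Split $B[N_2]$ into the prefixes $G=B[\min(N_2,\bar N)]$ and the remaining bits $D$.

Layer $q$ belongs to $D$ with probability $e_q=c_q-a_q$ if $q>q_0$, and never otherwise. Put $\bar e=\sum_{q>q_0}e_q$. By (6) and monotonicity,
$$H(B[\bar N]\mid W_1,\mathbf S)\le n\Big(\sum_{q\le q_0}c_qx_q+\sum_{q>q_0}a_q\Big).\tag{12}$$
The pair $(B[\bar N],D)$ is $B[M]$, whose entropy given $(W_1,\mathbf S)$ is $n\sum c_qz_q$. Subtracting (12), and using $H(D\mid\mathbf S)\le n\bar e$, gives
$$H(D\mid B[\bar N],W_1,\mathbf S)\ge n(\bar e-\varepsilon),\qquad I(D;B[\bar N]\mid\mathbf S)\le n\varepsilon.\tag{13}$$

Call a slot *special* if $\alpha_2\in[u_1,u_2]$ and $\alpha_1\in[u_2,u_3]$. This has a probability $p>0$ that does not depend on $Q$. In a special slot,
$$q_0\le q_1\le N_2\le N_1=\bar N\le q_3.$$
Fix an integer $1\le m\le q_4-q_3$. Over the special slots, collect

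- $F$, the bits on layers $(q_1,q_4]$;
- $O$, the bits on layers $(q_1,N_1]$;
- $E$, the bits on layers $(N_1,N_1+m]$;
- $T$, the values of $S_1$.

Let $K$ consist of $\mathbf S_2$, the set of special slots, and the values of $S_1$ in all other slots. Then $(K,T)$ is equivalent to $\mathbf S$. Moreover, $G$ is a function of $(B[N_2],K)$, because in a special slot it is the whole output of receiver 2.

In a special slot, receiver 2 hears the first $q_1$ layers. The current state is independent of the current input and the past. The chain rule and the definition of $y_q$ therefore give
$$H(F\mid W_2,B[N_2],K)\le n\bar y.$$
Together with (10), this yields
$$I(T;F,G\mid K)\le I(T;W_2,B[N_2]\mid K)+n\bar y\le n\lambda.\tag{14}$$
Given $\mathbf S$, both $O$ and $G$ are parts of $B[\bar N]$. So (1) and (13) yield
$$H(O\mid G,\mathbf S)=H(O\mid B[N_2],\mathbf S)+I(O;D\mid G,\mathbf S)\le n(5+\bar y+\varepsilon).\tag{15}$$

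### D. Upper Bound on the Entropy of $E$

We use conditionally independent copies, as in [18]. Given $(F,G,K)$, draw $T^{(1)},\dots,T^{(r)}$ from the conditional law of $T$, independently of each other and of $T$. Let $N_1^{(i)}$ be the resulting levels, and let $O^{(i)}$ be the corresponding parts of $F$. Each copy satisfies (14) and (15). By conditional independence,
$$I(F;T^{(1)},\dots,T^{(r)}\mid G,K,T)\le\sum_iI(F,G;T^{(i)}\mid K)\le rn\lambda.$$

Call a special slot *uncovered* if $\max_iN_1^{(i)}<N_1+m$. In every other special slot, the $O^{(i)}$ contain the bits of $E$. Hence
$$H(E\mid G,\mathbf S)\le rn\lambda+rn(5+\bar y+\varepsilon)+m\,\mathbb E[\#\text{ uncovered slots}].\tag{16}$$

Given $K$, the levels $N_1$ in the special slots are i.i.d. with some law $\nu$. By (C1), any $m$ consecutive integers have $\nu$-probability at most $\beta=Cm/Q$. Our choice of $m$ will ensure $\beta<1$.

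Let $\mu_t$ be the law of $N_{1,t}$ given $(F,G,K)$. Relative entropy with respect to a product law is superadditive, so (14) gives
$$\mathbb E\sum_{t\text{ special}}D_{\rm KL}(\mu_t\|\nu)\le n\lambda.$$

Fix $\tau\in(0,1)$, and let $s$ be the largest integer with $\mu_t([s,\infty))\ge\tau$. If slot $t$ is uncovered, one of three events occurs.

1. $N_{1,t}>s$. This has conditional probability less than $\tau$.
2. $s-m<N_{1,t}\le s$. By data processing, this has conditional probability at most $(D_{\rm KL}(\mu_t\|\nu)+1)/\log(1/\beta)$.
3. All $r$ copies are below $s$. This has conditional probability at most $(1-\tau)^r$.

Choose $r$ with $(1-\tau)^r\le\tau$. Then (16) becomes
$$\frac1nH(E\mid G,\mathbf S)\le r(5+2\lambda+\varepsilon)+2\tau pm+\frac{m(\lambda+1)}{\log(1/\beta)}.\tag{17}$$

### E. Lower Bound on the Entropy of $E$

Define
$$\sigma=\frac1nH(E\mid B[\bar N],W_1,\mathbf S)\le\frac1nH(E\mid G,\mathbf S).$$
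Let $N^+=\bar N+m$ in special slots and $N^+=\bar N$ elsewhere. Put $a_q^+=\Pr[N^+\ge q]$ and $w_q=h_q(W_1,N^+)$.

No bit of $D$ lies in a special slot. Apply (6) to $\max(N^+,N_2)$ and to $N^+$, and use monotonicity. This gives
$$H(D\mid B[N^+],W_1,\mathbf S)\le n\sum_{q>q_0}e_qw_q.$$
Since $B[N^+]=(B[\bar N],E)$, (13) shows that the left side is at least $n(\bar e-\varepsilon-\sigma)$. Thus
$$\sum_{q>q_0}e_q(1-w_q)\le\varepsilon+\sigma.\tag{18}$$

For $q>q_0$ we have $e_q\ge(\theta-1)a_q$, and for $q>q_4$ we have $a_q^+=a_q$. Hence $a_q^+\le\rho e_q$ for all $q>q_0$, where $\rho=1/((\theta-1)a(u_4))$. Also, $\sum_{q>q_0}(a_q^+-a_q)=pm$. Using (6), (12) and (18),
$$\begin{aligned}
\sigma&=\frac1n\big[H(B[N^+]\mid W_1,\mathbf S)-H(B[\bar N]\mid W_1,\mathbf S)\big]\\
&\ge pm-\sum_{q>q_0}a_q^+(1-w_q)-\varepsilon\\
&\ge pm-\rho(\varepsilon+\sigma)-\varepsilon.
\end{aligned}$$
Therefore
$$\sigma\ge\frac{pm}{1+\rho}-\varepsilon.\tag{19}$$

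### F. Combining the Bounds

Set $\tau=1/(4(1+\rho))$, so that $\tau$ and $r$ are constants. By (17) and (19),
$$2\tau p\le\frac{(r+1)\varepsilon+r(5+2\lambda)}{m}+\frac{\lambda+1}{\log(1/\beta)}.$$

If $\lambda>\sqrt Q$, then (11) already implies (3). Otherwise take $m=\lceil C'\sqrt{Q\Gamma}\rceil$. By (9), a sufficiently large constant $C'$ makes the first fraction at most $\tau p$. Once $Q/\Gamma$ is large enough, we have $m\le q_4-q_3$ and $\beta\le C\sqrt{\Gamma/Q}<1$. It follows that
$$\lambda+1\ge\tau p\log\frac1\beta\ge\frac{\tau p}{2}\log\frac Q\Gamma-C.$$
With (11), this proves (3) for achievable rates, and by continuity for their closure. Receiver 1 was allowed full CSI throughout. ∎

## References

[1] D. N. C. Tse and R. D. Yates, "Fading broadcast channels with state information at the receivers," *IEEE Trans. Inf. Theory*, 2012.

[2] S. Li, D. Tuninetti, N. Devroye and H. Seferoglu, "Capacity and stability regions for layered packet erasure broadcast channels with feedback," arXiv:2109.03938, 2021.

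[3] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: capacity and algorithms," *NetCod*, 2009.

[4] C.-C. Wang, "On the capacity of 1-to-K broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2012.

[5] M. Gatzianas, L. Georgiadis and L. Tassiulas, "Multiuser broadcast erasure channel with feedback: capacity and algorithms," *IEEE Trans. Inf. Theory*, 2013.

[6] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, 2014.

[7] A. El Gamal, "The feedback capacity of degraded broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[8] L. Ozarow and S. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[9] M. Gastpar, A. Lapidoth, Y. Steinberg and M. Wigger, "Coding schemes and asymptotic capacity of the Gaussian broadcast and interference channels with feedback," arXiv:1003.6082.

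[10] A. Vahid, M. A. Maddah-Ali and A. S. Avestimehr, "Approximate capacity region of the MISO broadcast channels with delayed CSIT," arXiv:1405.1143.

[11] S. Li, D. Tuninetti and N. Devroye, "The fading Gaussian broadcast channel with channel state information and output feedback," *IEEE ISIT*, 2020.

[12] J. Xu, J. G. Andrews and S. A. Jafar, "MISO broadcast channels with delayed finite-rate feedback: predict or observe?" *IEEE Trans. Wireless Commun.*, 2012.

[13] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, 1976.

[14] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," arXiv:1012.6012.

[15] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, 2006.

[16] G. Bresler and D. Tse, "The two-user Gaussian interference channel: a deterministic view," *Eur. Trans. Telecommun.*, 2008.

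[17] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," *IEEE ITW*, 2022.

[18] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.
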